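# Impartial Linear Regression and the Cheeger Constant

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When training data come from people who care about the resulting predictions, a learning algorithm must give them no reason to lie. The most direct guarantee is *impartiality*: nothing an agent reports can change her own outcome. This property is familiar from peer evaluation [7, 11], and it protects against individual manipulation whatever an agent's preferences over her outcome may be. Chen, Podimata, and Shah [6] brought it to linear regression (see also [5]). They constructed a family of impartial mechanisms and proved it complete for fitting a line. Their work leaves a basic question unasked: *how much can an impartial mechanism learn?*

Earlier work on accuracy differs from this question along two axes: i) the incentive guarantee, and ii) the form of the output. On the first axis, efficiency has been studied under the weaker requirement of strategyproofness [5, 8]. With $p$ coefficients, Huang et al. [12] show that the best approximation ratio for the squared error is $p+1$. A finite ratio requires fitting noiseless data exactly, which, as we will see, impartiality rules out. On the second axis, blind-spot denoisers [4] are impartial, but their outputs need not lie on a common hyperplane. Tachella et al. [18] relax the blind-spot constraint to zero expected divergence and compute the resulting Bayes error, which is small for low-dimensional signals.

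Here we require both impartiality and a single hyperplane. One might expect this to cost little when there are many agents. Leave-one-out predictions are impartial and typically lie close to one hyperplane, and the family in [6] can reproduce the least squares slopes exactly. In fact the cost does not vanish, and it is given by an isoperimetric problem.

**Our contributions.** Suppose that the true coefficients lie in a compact set $K\subset\mathbb R^p$. Our main result (Theorem 2) is that the minimax error of impartial regression converges to
$$p/\mathrm{Ch}(K),$$
where $\mathrm{Ch}(K)$ is the Cheeger constant of $K$. This holds for every norm, every known noise distribution, and every sufficiently rich sequence of features. The same quantity is a lower bound for every number of agents, even without noise. If $K$ is a ball, no impartial mechanism does better than ignoring the data.

To prove this, we characterize impartial mechanisms in every dimension (Theorem 1) and show that their mean responses are divergence-free vector fields. We then extend the formula to strategyproof mechanisms: under Gaussian noise, allowing $k$ agents in expectation to dictate their outcomes lowers the error to $(p-k)/\mathrm{Ch}(K)$ (Theorem 3). Finally, for arbitrary bounded labels, we determine the optimal excess mean squared error within a factor of $\pi/2$ for every set of features (Theorem 4).

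## 2 Model

Each agent $i\in N=[n]$ has a public feature vector $x_i\in\mathbb R^d$, where $d\ge1$, and a private label $y_i\in\mathbb R$. Put $p=d+1$ and $\bar x_i=(x_i,1)$. We assume that the matrix $X$ with rows $\bar x_i$ has rank $p$. Features are in *general position* if any $p$ of the $\bar x_i$ are linearly independent. An infinite sequence of features is *rich* if its cluster points cannot be covered by finitely many affine hyperplanes. Independent draws from any density are almost surely rich.

A mechanism is a map $M:\mathbb R^n\to\mathbb R^p$, which may depend on the features. Agent $i$ receives the outcome $\hat y_i=\bar x_i\cdot M(y)$. The mechanism is *impartial* if no $\hat y_i$ depends on the corresponding $y_i$. It is *strategyproof* if truthful reporting is always optimal for an agent whose preferences over $\hat y_i$ are single peaked at $y_i$. A randomized mechanism has one of these properties if it has it for every value of its seed.

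Except in Theorem 4, we evaluate mechanisms on labels $y=X\beta+\varepsilon$. The $\varepsilon_i$ are i.i.d. with an arbitrary known distribution, possibly $\varepsilon_i=0$. Fix a norm $\|\cdot\|$ on $\mathbb R^p$, with dual norm $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. For a nonempty compact set $K\subset\mathbb R^p$, the *risk* of $M$ is
$$R(M,K)=\sup_{\beta\in K}\mathbb E\|M(X\beta+\varepsilon)-\beta\|.$$

Call $M$ *regular* if it is Borel, jointly with its seed, and $y\mapsto\mathbb E\|M(y+\varepsilon)\|$ is bounded on bounded sets. Let $R_n(K)$ be the infimum of the risk over regular, possibly randomized, impartial mechanisms. For regular $M$, we write
$$\bar M(y)=\mathbb E\,M(y+\varepsilon),\qquad F_M(\beta)=\bar M(X\beta),$$
and call the vector field $F_M$ the *mean response*.

We use standard facts about functions of bounded variation (BV) [2]. A bounded Borel set $E$ has *finite perimeter* if its indicator is BV. It then has a reduced boundary $\partial^*E\subseteq\partial E$, with outer unit normal $\nu$ and finite surface measure $dA$, and
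$$\int_E\operatorname{div}V=\int_{\partial^*E}V\cdot\nu\,dA\qquad\text{for every smooth field }V.\tag{1}$$
We measure its perimeter by $\operatorname{Per}(E)=\int_{\partial^*E}\|\nu\|_*\,dA$.

## 3 Impartial Linear Regression

**A characterization in every dimension.** Let $\mathcal H$ be the set of affine hyperplanes of $\mathbb R^d$ spanned by features. For $H\in\mathcal H$, choose $v_H\in\mathbb R^p$ with $H=\{x:(x,1)\cdot v_H=0\}$, and let $y_H=(y_i)_{i:x_i\in H}$.

**Theorem 1.** *A deterministic mechanism $M$ is impartial if and only if there are real-valued functions $g_H$ such that*
$$M(y)=\sum_{H\in\mathcal H}g_H(y_H)\,v_H.$$
*If $M$ is Borel and locally bounded, the $g_H$ can be chosen to be so as well.*

*Proof.* If $x_i\in H$, the term indexed by $H$ contributes zero to $\hat y_i$. Otherwise it does not depend on $y_i$. Hence every such sum is impartial.

Conversely, let $M$ be impartial. Let $y^T$ agree with $y$ on $T\subseteq N$ and vanish elsewhere, and put
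$$m_S(y_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}M(y^T).$$
Möbius inversion gives $M=\sum_{S\subseteq N}m_S$. For $i\in S$, pairing each $T\not\ni i$ with $T\cup\{i\}$ shows that $\bar x_i\cdot m_S=0$.

Let $I\subseteq S$ index a basis of $\operatorname{span}\{\bar x_i:i\in S\}$. Extend it to $J\subseteq N$ indexing a basis of $\mathbb R^p$, with dual basis $(b_j)_{j\in J}$. Then $m_S=\sum_{j\in J\setminus I}(\bar x_j\cdot m_S)\,b_j$. Each $b_j$ in this sum is a multiple of $v_H$, where $H$ is spanned by the features indexed by $J\setminus\{j\}$. This $H$ contains every $x_i$ with $i\in S$. Collecting terms gives the representation, and the construction preserves both stated properties. ∎

The mechanisms in [6] are sums of functions of single reports. For $d\ge2$, that family is incomplete: it omits $M(y)=y_1y_2v_H$ with $x_1,x_2\in H$.

**Mean responses.** An accurate mechanism would have $F_M(\beta)\approx\beta$, and the identity field has divergence $p$. Impartiality forces divergence zero, in the following sense.

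**Lemma 1.** *If $M$ is regular and impartial, then $\int_{\partial^*E}F_M\cdot\nu\,dA=0$ for every bounded set $E$ of finite perimeter.*

*Proof.* The mechanism $\bar M$ is impartial, Borel, and locally bounded. Moving $\beta$ along $v_H$ does not change $(X\beta)_H$. By Theorem 1, $F_M$ is therefore a finite sum of *shears* $G(P\beta)\,v$, where $P$ is the orthogonal projection onto $v^\perp$ and $G$ is Borel and locally bounded.

When $G$ is smooth, the shear is divergence-free, so (1) gives
$$\int_{\partial^*E}G(P\beta)\,(v\cdot\nu)\,dA=0.$$
Thus the finite signed measure $(v\cdot\nu)\,dA$ has zero image under $P$. The identity consequently holds for every locally bounded Borel $G$. ∎

The next lemma is a converse. Andersén [3] showed that divergence-free polynomial fields are sums of shears. We need a version in which the features prescribe the directions. For a set $S$ of $d$ agents, define $v_S$ by $w\cdot v_S=\det(w,(\bar x_i)_{i\in S})$. Since $\bar x_i\cdot v_S=0$ for $i\in S$, every mechanism $\sum_Sg_S(y_S)v_S$ is impartial.

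**Lemma 2.** *Take $m+p$ features in general position, and let $\lambda_i(\beta)=\bar x_i\cdot\beta$. Every divergence-free polynomial field $F$ of degree at most $m$ can be written as*
$$F=\sum_{|S|=d}g_S\big((\lambda_i)_{i\in S}\big)\,v_S,$$
*where the $g_S$ are polynomials of degree at most $m$.*

*Proof.* First, $F_j=\sum_k\partial_kA_{jk}$ for a skew-symmetric matrix $A$ of polynomials of degree at most $m+1$. Indeed, each homogeneous part of $F$ is divergence-free. If $F$ is homogeneous of degree $e$, Euler's identity shows that $A_{jk}=(F_j\beta_k-F_k\beta_j)/(e+p-1)$ works.

For $T\subset[p]$ with $|T|=p-2$, define $J_T$ by $w\cdot J_Tz=\det(w,z,(\bar x_i)_{i\in T})$. Evaluating on pairs from the basis $\bar x_1,\dots,\bar x_p$ shows that the $J_T$ form a basis of the skew-symmetric matrices. Hence $A=\sum_T\psi_TJ_T$ with $\deg\psi_T\le m+1$, and
$$F=\sum_TJ_T\nabla\psi_T.$$

Fix $T$, and complete $\lambda_T=(\lambda_i)_{i\in T}$ to linear coordinates $(\lambda_T,s,t)$. For each of the $m+2$ agents $j\notin T$, let $L_j$ be the $(s,t)$-part of $\lambda_j$. By general position, these forms are pairwise linearly independent. By the Vandermonde determinant, their $k$th powers span the homogeneous polynomials of degree $k$ in $(s,t)$ for every $k\le m+1$.

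It follows that $\psi_T=\sum_{j\notin T}q_j(\lambda_j,\lambda_T)$ with $\deg q_j\le m+1$. Since $J_T\bar x_i=0$ for $i\in T$,
$$J_T\nabla\psi_T=\sum_{j\notin T}(\partial_1q_j)(\lambda_j,\lambda_T)\,J_T\bar x_j.$$
Finally, $J_T\bar x_j=\pm v_{T\cup\{j\}}$. ∎

**The minimax error.** The answer is expressed by the following quantity.

**Definition 1** (Cheeger Constant)**.** For compact $K\subset\mathbb R^p$, let
$$\mathrm{Ch}(K)=\inf\left\{\frac{\operatorname{Per}(E)}{\operatorname{vol}(E)}:\ E\text{ bounded, of finite perimeter},\ \operatorname{vol}(E)>0,\ \partial E\subseteq K\right\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$.

If $K$ has connected complement, for instance if it is convex, then $\partial E\subseteq K$ is equivalent to $E\subseteq K$. We then recover the usual Cheeger constant for the given norm.

**Theorem 2.** *Let $K$ be compact.*

1. *For every $n$ and all features, $R_n(K)\ge p/\mathrm{Ch}(K)$.*
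2. *For every rich sequence of features, $R_n(K)\to p/\mathrm{Ch}(K)$. Deterministic mechanisms suffice, and the limit is the same for the root mean squared error.*
3. *If $\varepsilon=0$ and $K$ is a convex body, then $R_n(K)\le p/\mathrm{Ch}(K)+C(\log n)/n$ for all features in general position. Here $C$ depends only on $K$ and the norm.*

The upper bounds use the continuous max-flow min-cut principle of Strang [17]; see Grieser [10] for its relation to the Cheeger constant. We prove the form we need, for polynomial flows on arbitrary compact sets.

**Lemma 3.** *For every $\delta>0$, some divergence-free polynomial field $F$ satisfies $\|F(\beta)-\beta\|\le p/\mathrm{Ch}(K)+\delta$ on $K$.*

*Proof.* Let $r$ be the distance in $C(K;\mathbb R^p)$ from the identity to the subspace of divergence-free polynomial fields. We may assume $r>0$. By the Hahn–Banach and Riesz theorems, there is an $\mathbb R^p$-valued measure $\mu$ on $K$ that annihilates this subspace, has total variation $1$ in the dual norm, and satisfies $\int\beta\cdot d\mu=r$.

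For every polynomial $\psi$, the field $(\partial_k\psi)e_j-(\partial_j\psi)e_k$ is divergence-free. The compactly supported distribution $\partial_k\mu_j-\partial_j\mu_k$ therefore vanishes on polynomials, and so is zero.

Mollifications of $\mu$ are thus gradients $-\nabla u_\eta$ supported in a fixed ball. Since $p\ge2$, we can take $u_\eta=0$ outside that ball. The Poincaré inequality and BV compactness yield a compactly supported BV function $u$ with $Du=-\mu$. Choose its representative to be constant on each component of $\mathbb R^p\setminus K$.

For $t>0$, the set $E_t=\{u>t\}$ is then bounded, and $\partial E_t\subseteq K$. The coarea formula [1, 2] says that almost every level set has finite perimeter, and that these perimeters integrate to the total variation of $Du$ in the dual norm. Integrating by parts, we obtain
$$r=p\int u\le p\int_0^\infty\operatorname{vol}(E_t)\,dt\le\frac p{\mathrm{Ch}(K)}\int_0^\infty\operatorname{Per}(E_t)\,dt\le\frac p{\mathrm{Ch}(K)}.\qquad∎$$

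*Proof of Theorem 2.* Write $\rho=p/\mathrm{Ch}(K)$.

*Part 1.* Let $E$ be as in Definition 1. By (1), Lemma 1, and Jensen's inequality,
$$p\operatorname{vol}(E)=\int_{\partial^*E}\big(\beta-F_M(\beta)\big)\cdot\nu\,dA\le R(M,K)\operatorname{Per}(E).\tag{2}$$

*Part 2.* Fix $\delta>0$ and take $F$ from Lemma 3, of degree at most $m$. By richness, we can greedily choose cluster points $z_1,\dots,z_{m+p}$ in general position. Apply Lemma 2 to these points to obtain polynomials $g_S$.

We first remove the effect of the noise. Put
$$g_S^\omega(t)=g_S\left(\frac{\sin\omega t_1}{\omega},\dots,\frac{\sin\omega t_d}{\omega}\right).$$
For small $\omega>0$, replacing every $g_S$ by $g_S^\omega$ turns $F$ into a field $F^\omega$ that is within $\delta$ of $F$ on $K$. We also take $\omega$ small enough that the characteristic function $\varphi$ of the noise has no zero in $[-m\omega,m\omega]$.

Now $g_S^\omega$ is a finite sum $\sum_\xi c_\xi e^{\mathrm i\xi\cdot t}$ with all $|\xi_j|\le m\omega$. The function
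$$\tilde g_S(t)=\sum_\xi\frac{c_\xi\,e^{\mathrm i\xi\cdot t}}{\varphi(\xi_1)\cdots\varphi(\xi_d)}$$
is real and bounded, and satisfies $\mathbb E\,\tilde g_S(t+\varepsilon_S)=g_S^\omega(t)$.

Next, choose disjoint ordered blocks of $m+p$ agents whose features converge to $(z_1,\dots,z_{m+p})$. On each block, run the mechanism $\sum_S\tilde g_S(y_S)v_S$, computing $v_S$ from that block's own features. Each block mechanism is exactly impartial. Their outputs are independent and uniformly bounded, and their mean responses converge to $F^\omega$ uniformly on $K$.

Average the block mechanisms over the $b$ blocks contained in $[n]$. The average is impartial, its variance is $O(1/b)$ uniformly in $\beta$, and $b\to\infty$. Its worst-case root mean squared error is therefore at most $\rho+2\delta+o(1)$. Since $\delta$ was arbitrary, Part 1 completes the proof.

*Part 3.* By Lemma 2, it suffices to find a polynomial field $V^*$ of degree at most $n-p$ with $\operatorname{div}V^*=p$ and $\|V^*\|\le\rho+O((\log n)/n)$ on $K$. We can then realize $\beta-V^*(\beta)$ as a response. We may assume that $n$ is large. After a translation, we may also assume that $K\supseteq B_a$ for some $a>0$, where $B_a$ is the Euclidean ball of radius $a$ about the origin. Set
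$$s=\lfloor(n-p)/4\rfloor,\qquad D=\operatorname{diam}K+2,\qquad\delta=(p+2)D\,\frac{\log s}{s}\le1,$$
where the diameter is Euclidean.

Lemma 3 gives a polynomial field $V$ with $\operatorname{div}V=p$ and $\|V\|\le\rho+\delta$ on $K$. Let $\gamma=1+2\delta/a$ and $W(\beta)=\gamma V(\beta/\gamma)$. Then $\operatorname{div}W=p$, and $\|W\|\le\rho+O(\delta)$ on $\gamma K\supseteq K+B_{2\delta}$. Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $K+B_\delta$, is supported in $K+B_{2\delta}$, and has $|\nabla\chi|=O(1/\delta)$.

With $T_s$ the Chebyshev polynomial of degree $s$, define
$$\kappa(z)=c\,T_s\!\left(1+\frac{\delta^2-|z|^2}{D^2}\right)^2,\qquad\text{with }c\text{ chosen so that }\int_{B_\delta}\kappa=1.$$
For $\delta\le|z|\le D$, we have $0\le\kappa\le c$. On $B_{\delta/2}$, the bound $T_s(1+t)\ge\frac12(1+\sqrt{2t})^s$ gives
$$\kappa\ge\tfrac c4(1+\delta/D)^{2s}\ge\tfrac c4\,s^{p+2}.$$
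Hence $c=O(\delta^{-p}s^{-p-2})=O(\delta^2)$.

The convolution $U=\kappa*(\chi W)$ is a polynomial field of degree at most $4s$. Splitting the convolution integral at $|z|=\delta$ shows that, on $K$,
$$\|U\|\le\rho+O(\delta),\qquad q:=\operatorname{div}U-p=\kappa*(p\chi+\nabla\chi\cdot W)-p=O(c/\delta)=O(\delta).$$
The polynomial field $\beta\int_0^1t^{p-1}q(t\beta)\,dt$ has degree at most $4s$ and divergence $q$. It is $O(\delta)$ on $K$, because $K$ is convex and contains the origin. Subtracting it from $U$ gives $V^*$. ∎

**Corollary 1.** *Consider a rich sequence of features.*

1. *If $K$ is a ball of the norm, a constant mechanism is optimal for every $n$. For every other convex body, impartial mechanisms beat all constant mechanisms once $n$ is large.*
2. *We have $R_n(K)\to0$ if and only if $K$ contains the boundary of no bounded set of positive volume and finite perimeter.*

*Proof.* The best constant mechanism has risk equal to the circumradius of $K$. A ball of radius $r$ has perimeter $p/r$ times its volume, so Theorem 2 gives $R_n(K)\ge r$.

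Let $B$ be the unit ball of the norm. Wulff's inequality (see [9]) states that $\operatorname{Per}(E)\ge p\operatorname{vol}(B)^{1/p}\operatorname{vol}(E)^{1-1/p}$. For a convex body, it gives $p/\mathrm{Ch}(K)\le(\operatorname{vol}K/\operatorname{vol}B)^{1/p}$. This is less than the circumradius unless $K$ is a ball.

The second condition says exactly that $\mathrm{Ch}(K)=\infty$. ∎

Thus, if $K$ is a sphere, the data are useless to an impartial mechanism in the worst case. After an arbitrarily small open cap is removed, the minimax error tends to zero.

For a numerical example, let $d=1$ and draw the features uniformly from $[-1,1]$. Let $K$ consist of the lines with values in $[-1,1]$ on this interval, and let the norm be the root mean square over the interval. In orthonormal coordinates, $K$ is a rhombus with half-diagonals $1$ and $1/\sqrt3$. Its inradius is $1/2$ and its area is $2/\sqrt3$.

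For a planar convex body, $1/\mathrm{Ch}(K)$ is the unique $t$ for which the points of $K$ at distance more than $t$ from $\partial K$ have area $\pi t^2$ [13]. Solving $(2/\sqrt3)(1-2t)^2=\pi t^2$ with $0<t<1/2$ gives
$$\lim_{n\to\infty}R_n(K)=\frac{2}{2+\sqrt{\pi\sqrt3/2}}\approx0.548.$$
The best constant has risk $1$. For an affine impartial mechanism, the linear part of $\beta-F_M(\beta)$ has trace $2$, so testing the four vertices gives risk at least $2/(1+\sqrt3)\approx0.732$. Approaching the optimum therefore requires nonlinear mechanisms.

**Influence regions.** Chen, Podimata, and Shah [6, Theorem 4] show that a strategyproof mechanism satisfies $\hat y_i=\operatorname{med}(y_i,\ell_i,h_i)$, where the extended reals $\ell_i\le h_i$ depend only on $y_{-i}$. Agent $i$ is a *dictator* when $y_i\in[\ell_i,h_i]$, or equivalently when $\hat y_i=y_i$. Impartiality is the case $\ell_i=h_i$.

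Let $R_n^k(K)$ be the infimum of the risk over regular randomized strategyproof mechanisms whose expected number of dictators is at most $k$ for every $\beta\in\mathbb R^p$.

**Theorem 3.** *Let $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $0\le k\le p$. Then $R_n^k(K)\ge(p-k)/\mathrm{Ch}(K)$ for all features. For every rich sequence, $R_n^k(K)\to(p-k)/\mathrm{Ch}(K)$.*

The proof counts degrees of freedom in the sense of Stein [16]. For quantile regression, these are known to count the interpolated points [14]. Huang et al. [12] use a related summation of individual incentive constraints, averaged over translations.

*Proof.* The Gaussian convolution $\bar M$ converges absolutely everywhere, and is therefore smooth. The map $t\mapsto\operatorname{med}(t,\ell_i,h_i)$ is 1-Lipschitz, with derivative $\mathbf 1_{[\ell_i,h_i]}$ outside at most two points. By dominated convergence, $\partial_i(\bar x_i\cdot\bar M)(y)$ is the probability that $i$ is a dictator at $y+\varepsilon$. The chain rule now gives
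$$\operatorname{div}F_M(\beta)=\sum_i\partial_i(\bar x_i\cdot\bar M)(X\beta)=\mathbb E[\text{number of dictators}]\le k.$$
As in (2), we obtain $(p-k)\operatorname{vol}(E)\le R(M,K)\operatorname{Per}(E)$.

For the upper bound, choose disjoint blocks of $p$ agents whose features converge to affinely independent cluster points $z_1,\dots,z_p$. Run $L_1$-ERM on the union of the first $b$ blocks, where $b\to\infty$ and these blocks lie in $[n]$. That is, minimize the sum of absolute residuals and break ties by Euclidean norm. This mechanism is strategyproof [8], and it is regular because its output grows at most linearly. It almost surely has at most $p$ dictators, since the noisy labels of any $p+1$ agents almost surely admit no exact fit.

Its error $w$ minimizes $b^{-1}\sum_i|\varepsilon_i-\bar x_i\cdot w|$, where the sum runs over the chosen agents. These convex functions do not involve $\beta$. By the strong law and convexity, they almost surely converge locally uniformly to $\sum_j\mathbb E|\varepsilon_1-\bar z_j\cdot w|$, whose unique minimizer is $0$. Hence all their minimizers tend to $0$. For some $c>0$ and all large $b$, every minimizer also satisfies
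$$c|w|\le b^{-1}\sum_i|\bar x_i\cdot w|\le2b^{-1}\sum_i|\varepsilon_i|.$$
The right side is bounded in $L^2$, so the risk tends to zero by uniform integrability.

Use this mechanism with probability $k/p$, and the impartial mechanism from Theorem 2 otherwise. The latter almost surely has no dictators, because each $\hat y_i$ is independent of $\varepsilon_i$. The mixture has at most $k$ dictators in expectation, and its risk is at most $(1-k/p)\,p/\mathrm{Ch}(K)+o(1)$. ∎

**Arbitrary labels.** We now drop the statistical model. The *regret* of $M$ is its worst-case excess mean squared error,
$$\sup_{y\in[-1,1]^n}\frac1n\Big(\mathbb E|y-XM(y)|^2-\min_\beta|y-X\beta|^2\Big).$$
The constant mechanism $0$ has regret $1$. Let $a_i=(X^\top X)^{-1/2}\bar x_i$, so that $\tau_i=|a_i|^2$ is the leverage of agent $i$. Define
$$\Phi(X)=\sup_{\Sigma\succ0,\ \operatorname{tr}\Sigma=1}\ \frac1{\sqrt n}\sum_i\frac{\tau_i}{\sqrt{a_i^\top\Sigma^{-1}a_i}}.$$

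**Theorem 4.** *Every impartial mechanism, randomized or not, has regret at least $\frac2\pi\Phi(X)^2$. Some deterministic linear impartial mechanism has regret at most $\Phi(X)^2$.*

The lower bound uses Gaussian signs, as in Nesterov's $\pi/2$ theorem [15]. Theorem 1 lets us apply them to nonlinear mechanisms.

*Proof.* Put $\theta=(X^\top X)^{1/2}M$. Then $\hat y_i=a_i\cdot\theta$, the least squares solution is $\theta^*=\sum_iy_ia_i$, and the excess mean squared error is $|\theta-\theta^*|^2/n$.

For the lower bound, fix $\Sigma$ and the seed. Draw $z\sim\mathcal N(0,\Sigma^{-1})$, and set $u=\Sigma z$ and $y_i=\operatorname{sign}(a_i\cdot z)$. Then $\mathbb E|u|^2=1$ and $\mathbb E[uz^\top]=I$.

By Theorem 1, $\theta$ is a sum of terms $g(y_H)v$ with $a_i\cdot v=0$ whenever $x_i\in H$. The centered Gaussian $u\cdot v$ is uncorrelated with all the corresponding $a_i\cdot z$, and hence independent of $y_H$. Therefore $\mathbb E[u\cdot\theta]=0$. On the other hand,
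$$\mathbb E[u\cdot\theta^*]=\sum_i\mathbb E\big[(a_i\cdot u)\operatorname{sign}(a_i\cdot z)\big]=\sqrt{\frac2\pi}\sum_i\frac{\tau_i}{\sqrt{a_i^\top\Sigma^{-1}a_i}}.$$
By Cauchy–Schwarz, $\mathbb E|\theta-\theta^*|^2$ is at least the square of this quantity. Average over the seed and take the supremum over $\Sigma$.

For the upper bound, choose vectors $w_i$ with $a_i\cdot w_i=\tau_i$. The mechanism $\theta=\sum_iy_i(a_i-w_i)$ is impartial, and
$$|\theta-\theta^*|\le\max_{|e|=1}\sum_i|e\cdot w_i|\le\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\sum_i\sqrt{w_i^\top\Sigma w_i}.$$
The right side is coercive in $w$, so it attains its minimum. The sum is continuous, convex in $w$, and concave in $\Sigma$, and $\Sigma$ ranges over a compact convex set. By the minimax theorem, we may minimize over $w$ first.

For $\Sigma\succ0$, the minimum of the $i$th term is $\tau_i/\sqrt{a_i^\top\Sigma^{-1}a_i}$. Singular matrices give no larger supremum, as one sees by replacing $\Sigma$ with $\Sigma+\eta I$, rescaling, and letting $\eta\to0$. The minimax value is thus $\sqrt n\,\Phi(X)$. ∎

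Taking $\Sigma=I/p$ gives $\Phi(X)\ge\sum_i\sqrt{\tau_i}/\sqrt{np}$. The leverages sum to $p$. Hence, if none exceeds $L$ times their average, every impartial mechanism has regret at least $2/(\pi L)$, whatever $n$ and $d$ are.

## 4 Future Work

Three questions remain open. First, the mechanisms in Theorem 2 use the noise distribution. The lower bound persists when that distribution is unknown, but we do not know the exact limit in that case. Second, we proved a rate of convergence only for noiseless labels, and it would be useful to know how many noisy reports are needed to approach the Cheeger bound. Finally, Theorem 4 leaves a factor of $\pi/2$. An exact formula would show whether nonlinear mechanisms help on arbitrary bounded labels, as they do in the statistical model.
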